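# Statistical Inference for High-Dimensional Models below the Screening Threshold via Signed-Weight Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals (CIs) for one coefficient of a sparse high-dimensional generalized linear model. The recursive online-score method of Shi, Song, Lu and Li (2021) is valid under sure screening and has the oracle length under consistent selection. Uniform guarantees of either kind need signals of order $\sqrt{\log p/n}$. We construct a CI that needs neither property. It is valid when each of at most $s$ active controls has standardized size at least $\sqrt{c\log s/n}$, for any given $c>0$, and it is asymptotically no longer than the de-sparsified Lasso CI. It has the oracle length once $c$ exceeds a universal constant $c_*\in[3/10,1/2]$, which cannot be lowered. For $c<c_*$ we determine the shortest attainable length in Gaussian linear models with independent controls. This length corresponds to adjusting for the active controls and for those inactive controls whose correlation with the variable of interest lies between two critical powers of $s$.

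**Keywords:** Confidence interval; Generalized linear models; Minimal signal strength; Oracle efficiency; Sure screening.

## 1 Introduction

There are two main routes to a CI for a single coefficient in high-dimensional regression. Bias correction of the Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017) puts no lower bound on the nonzero coefficients, but it pays for adjusting for inactive covariates. Model selection avoids that cost when the active covariates are strong enough to be found (Fan and Lv, 2011).

We consider independent copies $(X_i,Y_i)$, $i\le n$, of $(X_0,Y_0)\in\mathbb R^p\times\mathbb R$ with

$$\mathrm E(Y_0\mid X_0)=b'(X_0^T\beta_0),\qquad \mathrm{Var}(Y_0\mid X_0)=\phi_0\,b''(X_0^T\beta_0). \tag{1}$$

This includes canonical generalized linear models (GLMs). The target is $\beta_{0,j_0}$, and $S=\{j\ne j_0:\beta_{0,j}\neq0\}$ is the set of active controls.

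Shi et al. (2021) introduced recursive online-score estimation (ROSE) for this problem. Their main result, Theorem 3.1, gives a valid CI if a screening procedure (Fan and Lv, 2008) keeps all of $S$ in a model of size $\kappa_n$ with $\kappa_n^3=O(n)$. The CI is asymptotically no longer than that of the de-sparsified Lasso. If selection is consistent, it matches the oracle that knows $S$. Later selection-based methods for GLMs also assume sure screening (Fei and Li, 2021; Vazquez and Nan, 2023; Zhang et al., 2024). For linear models, Fujimori and Tsukuda (2026) allow additional weak signals of total Euclidean norm $O(n^{-1/2})$.

Without signal conditions, van de Geer (2019) showed that the usual debiased variance can be reduced when the precision matrix is not sparse. Collier et al. (2017) and Xie and Huang (2025) found minimax rates for linear functionals of sparse vectors. These results leave open how strong the signals must be for the oracle length, and what length is possible when they are weaker.

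We address both questions. Suppose that $|S|\le s$ and that the standardized signals are at least $\sqrt{c\log s/n}$.

- We construct a valid CI for every $c>0$ (Theorem 3.1). When $\log p\gg\log n$, no procedure has the sure screening property uniformly at this signal level. The sparsity requirement is $s\log(p\vee n)=o(\sqrt n)$, with no cubic restriction and no sparsity of the inverse information matrix.
- The CI has the oracle length when $c>c_*$ (Theorem 3.3). When $c<c_*$, there are designs on which no valid CI improves uniformly on the de-sparsified Lasso.
- For $c<c_*$ and Gaussian linear models with independent controls, we give matching upper and lower bounds on the length, including its constant (Theorems 2.1 and 3.4).

The method replaces the decision to keep or drop a control by a weight that may be negative. Omitted-variable biases then cancel in expectation.

Several tools are borrowed. The balancing programs follow Javanmard and Montanari (2014), and the rotation of folds is cross-fitting (Chernozhukov et al., 2018). Oscillating kernels for normal means appear in Jin (2008). Our explicit kernel uses the window of van der Maas (1954), and we combine kernels by the amplification polynomial used by Buhrman et al. (2007). The lower bound follows the convex duality approach of Polyanskiy and Wu (2019).

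Section 2 develops the idea and the lower bounds in a linear model. Section 3 treats GLMs, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the supplement.

## 2 High-dimensional linear models

Let $\Sigma=\mathrm E\{b''(X_0^T\beta_0)X_0X_0^T\}$ and $\bar\Omega=\max_j(\Sigma^{-1})_{jj}$. For a set $\mathcal M$ of controls, let

$$\sigma_{\mathcal M}^2=\Sigma_{j_0,j_0}-\Sigma_{j_0,\mathcal M}\Sigma_{\mathcal M,\mathcal M}^{-1}\Sigma_{\mathcal M,j_0}.$$

Adjusting for $\mathcal M\supseteq S$ corresponds to the asymptotic variance $\phi_0/\sigma^2_{\mathcal M}$. Our signal condition is

$$|S|\le s,\qquad n\min_{j\in S}\beta_{0,j}^2\ \ge\ c\,\phi_0\bar\Omega\log s. \tag{2}$$

It does not restrict $\beta_{0,j_0}$. The numbers $c$ and $\phi_0$ are fixed, while $p$, $s$, $\beta_0$ and the design may vary with $n$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\mathrm E_\theta$ denotes expectation under $U\sim N(\theta,1)$, and $\|g\|_{(\theta)}^2=\mathrm E_\theta g(U)^2$. The entrywise product is $\circ$, and $\|\cdot\|_{\max}$ is the largest absolute entry.

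In this section the model is

$$Y_0=X_0^T\beta_0+\varepsilon_0,\qquad X_{0,j_0}=\sum_{j\ne j_0}\omega_jX_{0,j}+Z_0, \tag{3}$$

where $\varepsilon_0$, $Z_0$ and the controls are independent standard normal, $\|\omega\|_2=O(1)$ and $\|\omega\|_\infty\to0$. Then $\sigma_{\mathcal M}^2=1+\sum_{j\notin\mathcal M}\omega_j^2$ and $\bar\Omega\to1$.

### 2.1 Signed weights

We start with an informal calculation. With $\theta=\sqrt n\beta_0$, the data behave like independent observations $U_{j_0}\sim N(\theta_{j_0},1)$ and $U_j\sim N(\theta_j+\omega_j\theta_{j_0},1)$. The oracle score at $\theta_{j_0}=0$ is $U_{j_0}+\sum_{j\notin S}\omega_jU_j$. A feasible substitute is $U_{j_0}+\sum_j\omega_jg(U_j)$.

Screening corresponds to $g(u)=u\,1\{|u|\le\lambda\}$. To control the bias, however, we only need $\mathrm E_\theta g$ to be small at active coordinates. An oscillating $g$ achieves this better.

Suppose that $s^{2\gamma}$ controls have $|\omega_j|=s^{-\gamma}$, where $0<\gamma<1$. Put

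$$v=v(\gamma)=\max(2\gamma-1,0),\qquad d=d(\gamma)=\min(\gamma,1-\gamma).$$

At most $\min(s,s^{2\gamma})$ of these controls are active. In the worst case they contribute variance $s^{-v}\mathrm E_\theta g^2$ and bias $s^d|\mathrm E_\theta g|$. This motivates the following definitions. For $t>1$, let

$$R_t(c,\gamma)=\inf_g\ \sup_{\theta^2\ge c\log t}\left\{\mathrm E_0g^2+t^{-v}\mathrm E_\theta g^2+t^{2d}(\mathrm E_\theta g)^2\right\}, \tag{4}$$

where $g$ ranges over odd functions with $\mathrm E_0g^2<\infty$ and $\mathrm E_0\{Ug(U)\}=1$. Set

$$\Lambda(\gamma)=\inf\Big\{c>0:\liminf_{t\to\infty}R_t(c,\gamma)<\infty\Big\},\qquad c_*=\Lambda(1/2).$$

**Proposition 2.1.** *We have $\Lambda(\gamma)=2c_*\gamma$ for $\gamma\le1/2$, and $\Lambda(\gamma)/(1-\gamma)$ is nonincreasing for $\gamma\ge1/2$. Moreover, $d(\gamma)/3\le\Lambda(\gamma)\le d(\gamma)$ and $3/10\le c_*\le1/2$.*

Thus $\Lambda$ increases strictly up to $\gamma=1/2$ and then decreases strictly. For $c<c_*$, define the critical exponents

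$$\gamma_1=c/(2c_*),\qquad \gamma_2=\sup\{\gamma:\Lambda(\gamma)>c\}.$$

Then $\Lambda>c$ on $(\gamma_1,\gamma_2)$ and $\Lambda<c$ outside $[\gamma_1,\gamma_2]$.

Our estimator uses the following smooth version of a solution to (4).

**Lemma 2.1.** *Let $c_1>\Lambda(\gamma)$. There is $\varrho\in(0,1/2]$ such that, for every $\eta>0$, some $t>1$ and some smooth, compactly supported $H$ satisfy $\|1-H\|_{(0)}\le\eta$ and*

$$\|H\|_{(\theta)}\le\eta\,t^{v/2},\qquad|\mathrm E_\theta H|\le\eta\,t^{-d-\varrho}\qquad\text{whenever }\theta^2\ge c_1\log t.$$

### 2.2 Lower bounds

We first record what sure screening requires. In model (3), let $P_j$ be the law of the data when the only nonzero coefficient is $\beta_{0,j}=\beta$, with $j\ne j_0$. Its Kullback–Leibler divergence from the law at $\beta_0=0$ is $n\beta^2/2$. Under the latter law, a selected set $\widehat{\mathcal M}$ of size at most $\kappa_n<p-1$ contains a uniformly chosen control with probability at most $\kappa_n/(p-1)$. The data processing inequality gives the Fano bound

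$$\min_{j\ne j_0}P_j(j\in\widehat{\mathcal M})\le\frac{n\beta^2/2+\log2}{\log\{(p-1)/\kappa_n\}}. \tag{5}$$

The conditions of ROSE force $\kappa_n\le\sqrt n$ for large $n$. For $p\ge n$, uniform sure screening therefore needs $n\beta^2\ge\{1-o(1)\}\log p$. If $\log p\gg\log n$ and $n\beta^2=O(\log n)$, the right side of (5) tends to zero for every $\kappa_n\le n$.

The next theorem bounds the length of any CI. Define the window

$$W(\gamma_-,\gamma_+)=\{j\neq j_0:s^{-\gamma_+}\le|\omega_j|\le s^{-\gamma_-}\}.$$

**Theorem 2.1.** *In model (3), let $s\to\infty$ with $s^2=O(n)$. Suppose that $\gamma_-\le\gamma_+$ and $\min\{\Lambda(\gamma_-),\Lambda(\gamma_+)\}>c$, and put $W=W(\gamma_-,\gamma_+)$. Fix $\epsilon>0$ and sets of controls $S_1$ with $|S_1|\le s/2$. Let $\mathcal B_n$ consist of all $\beta_0$ satisfying (2), $S_1\subseteq S\subseteq S_1\cup W$ and $\sigma_S^2\ge\sigma_{S_1}^2-\epsilon$. Then, for every $z>0$ and every sequence of data-dependent intervals $I_n$,*

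$$\limsup_{n\to\infty}\ \inf_{\beta_0\in\mathcal B_n}\Pr\left(\beta_{0,j_0}\in I_n,\ |I_n|\le\frac{2z}{\sqrt n\,\sigma_{S\cup W}}\right)\le2\Phi(z)-1.$$

The oracle information varies by at most $\epsilon$ over $\mathcal B_n$. Even on this class, a valid CI must pay for adjusting for the whole window.

## 3 High-dimensional generalized linear models

### 3.1 Estimation and inference

We return to model (1) with a general design. Choose exponents $0<\gamma_-\le1/2\le\gamma_+<1$, a number $c_1$ and an integer $K$ such that

$$\max\{\Lambda(\gamma_-),\Lambda(\gamma_+)\}<c_1<c\,(1-3/K). \tag{6}$$

Proposition 2.1 shows that this is possible for every $c>0$. Let $C_0$ be a large constant, $L=\log(p\vee n)$, and $e$ the $j_0$th unit vector. Define

$$\mathcal W=\Big\{w\in\mathbb R^p:\sum_j\big(|w_j|-s^{-\gamma_+}\big)_+\le C_0^2\,s^{\gamma_-}\Big\}.$$

We need one standardized statistic for each coordinate. Let $\widetilde\beta$ and $\hat\phi$ be initial estimates, and let $B$ be a block of $m$ other observations. Put $\lambda_B=C_0\sqrt{L/m}$. Let $\widetilde X_B$ have rows $\{b''(X_i^T\widetilde\beta)/m\}^{1/2}X_i^T$, and let $\tilde y_B$ have entries $\{Y_i-b'(X_i^T\widetilde\beta)\}/b''(X_i^T\widetilde\beta)^{1/2}$, for $i\in B$.

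Choose $A=(A_1,\dots,A_p)\in\mathbb R^{m\times p}$ and a symmetric matrix $E$ to minimize $\max_j\|A_j\|_2$ subject to

$$\max\big\{\|A^T\widetilde X_B-I\|_{\max},\ \|A\|_{\max},\ \|E\|_{\max}\big\}\le\lambda_B,\qquad A^TA\preceq C_0I+E. \tag{7}$$

The statistics are

$$T_j^B=\frac{\sqrt m\,\widetilde\beta_j+A_j^T\tilde y_B}{\hat\phi^{1/2}\|A_j\|_2}.$$

The procedure is as follows.

**Step 1.** Split the sample into $K$ folds of size $N=n/K$, discarding fewer than $K$ observations if necessary. Perform Steps 2–6 for $\ell=1,\dots,K$, reading fold indices modulo $K$.

**Step 2.** Compute $\widetilde\beta$ and $\hat\phi$ from fold $\ell+1$.

**Step 3.** With $B$ equal to fold $\ell+2$, set $\widehat{\mathcal M}=\{j_0\}\cup\{j:|T_j^B|>(\log s)^{1/4}\}$.

**Step 4.** Let $\widetilde X$, $\tilde y$ and $\lambda$ refer to fold $\ell$. Let $(a_1,\hat w)$ minimize $\|a\|_2$ over pairs $(a,w)$ with

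$$\|\widetilde X^Ta-e-w\|_\infty\le\lambda,\qquad w\in\mathcal W,\qquad\|w\|_2\le C_0,\qquad w_{\widehat{\mathcal M}}=0.$$

Obtain $\hat w^+$ by clipping the entries of $\hat w$ to $[-s^{-\gamma_+},s^{-\gamma_+}]$, and put $\hat w^-=\hat w-\hat w^+$.

**Step 5.** For each $\gamma\in\{\gamma_-,\gamma_+\}$, take $\varrho,t,H$ from Lemma 2.1 with $\eta=8^{-1/\varrho}/2$. Divide the other $K-3$ folds into $k=\lceil\log s/\log t\rceil$ blocks $B_1,\dots,B_k$ of size $\lfloor(K-3)N/k\rfloor$. Compute

$$h_j=\sum_{D\subseteq\{1,\dots,k\},\ |D|\le\varrho k}\ \prod_{l\in D}\{1-H(T_j^{B_l})\}\prod_{l\notin D}H(T_j^{B_l}). \tag{8}$$

Call the two resulting vectors $h^-$ and $h^+$, and put $\check w=\hat w^-\circ h^-+\hat w^+\circ h^+$.

**Step 6.** Let $a_2$ minimize $\|a\|_2$ subject to $\|\widetilde X^Ta-(\check w-\hat w)\|_\infty\le\lambda$. With $\hat a=a_1+a_2$, set

$$\hat\beta^{(\ell)}=(e+\check w)^T\widetilde\beta+N^{-1/2}\hat a^T\tilde y,\qquad \hat\sigma_\ell^2=\hat\phi\,\|\hat a\|_2^2.$$

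**Step 7.** Average over $\ell$ to obtain $\hat\beta_{j_0}$ and $\hat\sigma^2$. The CI is

$$\hat\beta_{j_0}\pm z_{\alpha/2}\,\hat\sigma/\sqrt n. \tag{9}$$

Ties are broken by a fixed measurable rule. If a step cannot be carried out, we report the whole line. The set $\widehat{\mathcal M}$ may miss many active controls and may have far more than $n$ elements. The weights (8) remove the bias caused by the missed controls.

We use the following conditions, with constants that do not depend on $n$. Write $\varepsilon_i=Y_i-b'(X_i^T\beta_0)$.

(A1) Condition (2) holds, $s\to\infty$ and $sL=o(\sqrt n)$.

(A2) $\lambda_{\min}(\Sigma)\ge\bar c>0$.

(A3) The sub-Gaussian norm satisfies $\|X_0^Tx\|_{\psi_2}\le C\|x\|_2$ for all $x$.

(A4) Almost surely, $C^{-1}\le b''(z)\le C$ and $|b'''(z)|\le C$ whenever $|z-X_0^T\beta_0|\le1$.

(A5) $\mathrm E(|\varepsilon_0|^3\mid X_0)\le C$.

(A6) $\sqrt L\,\|\widetilde\beta-\beta_0\|_1+\sqrt n\,\|\widetilde\beta-\beta_0\|_2^2+|\hat\phi-\phi_0|=o_p(1)$.

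Condition (A1) replaces sure screening. Since $s$ is only an upper bound, it may diverge arbitrarily slowly when $|S|$ is bounded. Condition (A2) is the one used by van de Geer et al. (2014) and Ning and Liu (2017). It is stronger than the sparse eigenvalue condition of Shi et al. (2021).

Condition (A4) is automatic in linear models, and it holds in logistic and Poisson models with a bounded linear predictor. The covariates themselves need not be bounded. Under (A1), the part of (A6) concerning $\widetilde\beta$ follows from the usual Lasso rates $\|\widetilde\beta-\beta_0\|_1=O_p(s\sqrt{L/n})$ and $\|\widetilde\beta-\beta_0\|_2^2=O_p(sL/n)$.

Define

$$V=\min\big\{(e+w)^T\Sigma^{-1}(e+w):w\in\mathcal W,\ w_{S\cup\{j_0\}}=0\big\}. \tag{10}$$

Let $w^*$ be the minimizer and $u^*=\Sigma^{-1}(e+w^*)$.

**Theorem 3.1.** *Assume (A1)–(A6) and (6), and let $C_0$ be sufficiently large in terms of the constants in (A2)–(A4). Then*

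$$\sqrt n(\hat\beta_{j_0}-\beta_{0,j_0})=\frac1{\sqrt n}\sum_{i=1}^nu^{*T}X_i\varepsilon_i+o_p(1),\qquad\hat\sigma^2=\phi_0V+o_p(1),$$

*and $\sqrt n(\hat\beta_{j_0}-\beta_{0,j_0})/\hat\sigma\to N(0,1)$ in distribution.*

The theorem holds along every sequence of models satisfying its conditions. Coverage is therefore uniform over any class on which the conditions hold uniformly.

### 3.2 Asymptotic efficiency

The length of (9) is $2z_{\alpha/2}\sqrt{\phi_0V/n}\,\{1+o_p(1)\}$, so it suffices to study $V$. The results of this subsection assume the conditions of Theorem 3.1.

For a set $\mathcal M$ of controls, let $u^{\mathcal M}$ be the vector supported on $\mathcal M\cup\{j_0\}$ for which $w^{\mathcal M}=\Sigma u^{\mathcal M}-e$ vanishes on that set. The other entries of $w^{\mathcal M}$ are the partial covariances with $X_{0,j_0}$ given $\mathcal M$, computed from $\Sigma$ and divided by $\sigma_{\mathcal M}^2$.

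#### 3.2.1 Comparison with the de-sparsified Lasso and the decorrelated score

Both methods have asymptotic variance $\phi_0(\Sigma^{-1})_{j_0,j_0}$.

**Theorem 3.2.** *We have $\sigma_S^{-2}\le V\le(\Sigma^{-1})_{j_0,j_0}$. Moreover, $V\le\sigma_{\mathcal M}^{-2}$ for every $\mathcal M\supseteq S$ such that no $|w_j^{\mathcal M}|$ lies in $(s^{-\gamma_+},s^{-\gamma_-})$.*

#### 3.2.2 Comparison with the oracle method

**Theorem 3.3.** *If $c>c_*$, one may take $\gamma_-=\gamma_+=1/2$. Then $V=\sigma_S^{-2}$ and $u^*=u^S$, so (9) has the oracle length and $\hat\beta_{j_0}$ has the oracle influence function.*

The threshold $c_*\log s$ is at most $\frac14\log n$ and does not involve $p$. By (5), the corresponding threshold for sure screening is at least $\{1-o(1)\}\log p$ when $p\ge n$.

#### 3.2.3 Comparison with the lower bound

**Theorem 3.4.** *Consider model (3) with $c<c_*$. If $\gamma_-'<\gamma_-<\gamma_1$ and $\gamma_2<\gamma_+<\gamma_+'$, then $V\le\sigma^{-2}_{S\cup W(\gamma_-',\gamma_+')}$ for large $n$.*

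Theorem 2.1 applies to every window strictly inside $W(\gamma_1,\gamma_2)$, and Theorem 3.4 to every window strictly containing it. Suppose that the two edges carry negligible mass, meaning that

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\big\|\omega_{W(\gamma_i-\delta,\gamma_i+\delta)}\big\|_2=0,\qquad i=1,2.$$

Then the ratio of the two bounds can be made arbitrarily close to one. In the local minimax sense of Theorem 2.1, the optimal length is

$$\frac{2z_{\alpha/2}}{\sqrt n\ \sigma_{S\cup W(\gamma_1,\gamma_2)}}.$$

### 3.3 Weaker signals

The construction also covers signals that exceed $n^{-1/2}$ by an arbitrarily slowly diverging factor. Let $r\to\infty$ with $r\le s$. Replace $\log s$ by $\log r$ in (2), Step 3 and Step 5. Take $\gamma_\pm=1/2$, and redefine

$$\mathcal W=\Big\{w:\sum_j(|w_j|-1/s)_+\le\sqrt r\Big\}.$$

**Theorem 3.5.** *With these changes and $c>c_*$, Theorem 3.1 remains true and $V\le(\Sigma^{-1})_{j_0,j_0}$. If $\|w^S\|_1\le\sqrt r$, then $V=\sigma_S^{-2}$.*

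## 4 Examples

### 4.1 Equal confounding coefficients

In model (3), let $\lceil2s^{2\gamma}\rceil$ entries of $\omega$ equal $s^{-\gamma}$ and let the rest be zero.

If $c>\Lambda(\gamma)$, take one of $\gamma_-,\gamma_+$ equal to $\gamma$ and choose the other to satisfy (6). Since $|w_j^S|\le|\omega_j|$, we have $w^S\in\mathcal W$, and (9) has the oracle length.

If $c<\Lambda(\gamma)$, apply Theorem 2.1 with $\gamma_\pm=\gamma$ and $S_1=\emptyset$. No valid CI is then uniformly shorter, by a constant factor, than the de-sparsified Lasso length $2z_{\alpha/2}/\sqrt n$. For small $\epsilon$, this is nearly $\sqrt3$ times the oracle length on $\mathcal B_n$.

The optimal length thus jumps at $c=\Lambda(\gamma)$. The case $\gamma=1/2$ shows that the constant in Theorem 3.3 cannot be lowered.

### 4.2 Autoregressive designs

Consider a linear model with Gaussian covariates and $\Sigma_{ij}=\rho^{|i-j|}$, for fixed $0<\rho<1$. Shi et al. (2021) use this design to show that ROSE can fail when a control has coefficient $n^{-1/2}$.

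By the Markov property, $u^S$ has at most three nonzero entries, and they are bounded. Hence $\|w^S\|_1=O(1)$. Theorem 3.5 gives the oracle length under any known diverging lower bound on $\sqrt n\min_{j\in S}|\beta_{0,j}|$.

## 5 Discussion

Oracle-length inference on one coefficient needs less signal than finding the active controls. Its threshold depends on how many small biases can accumulate, and not on the number of candidate covariates.

The results have some limits. The curve $\Lambda$ is characterized by (4) and bounded in Proposition 2.1, but we have no closed form for it. The upper bounds cover GLMs with general designs, whereas the lower bound is proved for model (3). We do not claim that (10) is optimal for every correlated design.

The procedure takes $s$ and $c$ as inputs. Its optimization problems are convex, $H$ does not depend on $n$, and (8) is a partial sum of the coefficients of a product of $k$ linear polynomials. However, the constants in Lemma 2.1 are large, and we have not studied finite-sample performance.

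---

# Supplement

The theorems are proved in Sections A.1–A.3, Proposition 2.1 in Section A.4, and the lemmas in Sections A.5–A.8. The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line.

## A Proofs

### A.1 Proof of Theorem 2.1

We use the following dual form of (4). Here $\|\nu\|$ is the total mass of $|\nu|$.

**Lemma A.1.** *Let $R=R_s(c',\gamma)$. There are a probability measure $\pi$ and a signed measure $\nu$ on a finite subset of $\{\theta:\theta^2\ge c'\log s\}$ such that*

$$\nu(\mathbb R)=0,\qquad\|\nu\|\le\frac{2s^d}{\sqrt R},\qquad\int\frac{\{x\varphi(x)+(\nu*\varphi)(x)\}^2}{\varphi(x)+s^{-v}(\pi*\varphi)(x)}\,dx\le\frac4R.$$

*Step 1: Reduction to independent observations.* Put $\mathcal M=S_1\cup W$ and $\sigma=\sigma_{\mathcal M}\ge1$. On $\mathcal B_n$ we have $S\cup W=\mathcal M$. Also $|\mathcal M|\le s+Cs^{2\gamma_+}=o(n)$.

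The matrix $G$ with rows $\big((X_{i,j_0}-\omega_{\mathcal M}^TX_{i,\mathcal M})/\sigma,\ X_{i,\mathcal M}^T\big)$ has independent standard normal entries. Hence $\|G\|_{\rm op}^2\le n'$ with probability tending to one, for some deterministic $n'=n\{1+o(1)\}$. Given the covariates, the response vector is $N(G\vartheta,I)$, where

$$\vartheta=(\sigma\beta_{0,j_0},\ \beta_{0,\mathcal M}+\beta_{0,j_0}\omega_{\mathcal M}).$$

Suppose that we observe $U\sim N(\sqrt{n'}\vartheta,I)$ instead. We can draw the covariates and add independent $N(0,I-GG^T/n')$ noise to $GU/\sqrt{n'}$. This reproduces the data up to a total variation error $o(1)$, uniformly in $\beta_0$. It therefore suffices to consider randomized intervals based on $U$.

*Step 2: Priors.* Choose $c'$ strictly between $c$ and $\min\Lambda(\gamma_\pm)$. The function $R_s(c',\cdot)$ is nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$. Its infimum $\underline R$ over $[\gamma_-,\gamma_+]$ is thus attained at an endpoint, and $\underline R\to\infty$.

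For $j\in W\setminus S_1$, apply Lemma A.1 at the exponent $\gamma$ with $|\omega_j|=s^{-\gamma}$. Denote the measures by $\pi_j,\nu_j$, and put $q_j=s^{-v(\gamma)}=\min(1,s\omega_j^2)$. Let $\bar\pi_j=(\pi_j+|\nu_j|/\|\nu_j\|)/2$, or $\bar\pi_j=\pi_j$ if $\nu_j=0$.

Fix $\xi\in(0,1/2)$ and $y\in\mathbb R$. Set $\sqrt{n'}\sigma\beta_{0,j_0}=y$ and $\tau_j=y\omega_j/\sigma$. For $j\in S_1$, give $U_j$ the mean $\sqrt{c'\log s}$. For $j\in W\setminus S_1$, draw the means independently from

$$(1-\xi q_j)(\delta_{\tau_j}+\tau_j\nu_j)+\xi q_j\bar\pi_j,$$

where $\delta_\tau$ is the point mass at $\tau$. Since $d-\gamma=-v$, we have $|\tau_j|\|\nu_j\|\le2|y|q_j/\sqrt{\underline R}$. The display is therefore a probability measure for large $n$.

The number $\sqrt{n'}\beta_{0,j}$ equals the mean of $U_j$ minus $\tau_j$. It is either zero or at least $\sqrt{c'\log s}-o(1)$ in absolute value. A control $j\in W\setminus S_1$ is active with probability $\xi q_j$, so

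$$\mathrm E|S\setminus S_1|\le C\xi s,\qquad \mathrm E(\sigma_{S_1}^2-\sigma_S^2)\le C\xi.$$

By Markov's inequality, the prior gives $\mathcal B_n$ probability at least $1-C_\epsilon\xi$ for large $n$.

*Step 3: The window carries no information.* Let $f_{j,y}$ be the marginal density of $U_j$. Then $f_{j,0}\ge(\xi/2)(\varphi+q_j\pi_j*\varphi)$, and

$$\frac{f_{j,y}(x)-f_{j,0}(x)}{1-\xi q_j}=\tau_j\{x\varphi(x)+(\nu_j*\varphi)(x)\}+\{\varphi(x-\tau_j)-\varphi(x)-\tau_jx\varphi(x)\}.$$

The last bracket has squared norm $\exp(\tau_j^2)-1-\tau_j^2$ in $L^2(1/\varphi)$. Lemma A.1 gives

$$\sum_j\chi^2(f_{j,y},f_{j,0})\le\frac C\xi\sum_j\big(\tau_j^2/\underline R+\tau_j^4\big)\to0.$$

Thus the marginal law of $U$ is within $o(1)$ in total variation of $N(y,1)\otimes Q$, where $Q$ does not depend on $y$.

*Step 4: Conclusion.* Fix $z'>z$ and put $y_i=2iz'$ for $i=1,\dots,J$. The events $\{y_i\in\sqrt{n'}\sigma I_n,\ \sqrt{n'}\sigma|I_n|<2z'\}$ are disjoint. Their average probability under the corresponding priors is therefore at most

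$$\frac1J\int\max_i\varphi(x-y_i)\,dx+o(1)\le2\Phi(z')-1+\frac1J+o(1).$$

The limit superior in the theorem is at most $2\Phi(z')-1+1/J+C_\epsilon\xi$. Let $J\to\infty$, $\xi\downarrow0$ and $z'\downarrow z$. $\square$

### A.2 Proof of Theorem 3.1

We first record properties of (10). Conditions (A3) and (A4) bound $\lambda_{\max}(\Sigma)$. Since $w=0$ is feasible and $w^*_{j_0}=0$, we have $1/\lambda_{\max}(\Sigma)\le V=u^{*T}\Sigma u^*\le1/\bar c$. Hence $\|u^*\|_2\le1/\bar c$ and

$$\|w^*\|_2\le\|\Sigma u^*\|_2\le\{\lambda_{\max}(\Sigma)/\bar c\}^{1/2}\le C_0. \tag{A.1}$$

The first-order condition for (10) is

$$u^{*T}(e+w)\ge V\quad\text{for every feasible }w. \tag{A.2}$$

Take $w_j=-s^{-\gamma_+}\mathrm{sign}(u_j^*)$ outside $S\cup\{j_0\}$. Then (A.2) bounds the $\ell_1$ norm of that part of $u^*$ by $s^{\gamma_+}u^*_{j_0}$. Thus $\|u^*\|_1\le Cs$, and by (A1),

$$\lambda\|u^*\|_1\to0. \tag{A.3}$$

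Fix $\ell$. Let $\mathcal G$ be the $\sigma$-field generated by fold $\ell+1$ and all the covariates. Outside that fold, put $\tilde\varepsilon_i=\varepsilon_i/b''(X_i^T\widetilde\beta)^{1/2}$. Given $\mathcal G$, these variables are independent and centered. Let $\mathrm E_*$ and $\mathrm{Var}_*$ be conditional on $\mathcal G$ and fold $\ell+2$, and put $a^*=\widetilde Xu^*$. We need two lemmas.

**Lemma A.2.** *There are $\zeta_n\to0$ and events $\mathcal E_n\in\mathcal G$ with $\Pr(\mathcal E_n)\to1$ on which the following hold for every fold or block $B$ used in Steps 3–6, where $m=|B|$.*

*(i) We have $\mathrm E(|\tilde\varepsilon_i|^3\mid\mathcal G)\le C$. Whenever $\|\widetilde X_B^Ta-x\|_\infty\le2\lambda_B$,*

$$\big|\sqrt m\,x^T(\widetilde\beta-\beta_0)+a^T(\tilde y_B-\tilde\varepsilon_B)\big|\le\zeta_n(1+\|a\|_2).$$

*(ii) Program (7) is feasible, and $T_j^B=\theta_j^B+\sum_{i\in B}\alpha_{ij}\tilde\varepsilon_i$ with $\mathcal G$-measurable coefficients satisfying*

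$$\sum_i\alpha_{ij}^2\le C,\qquad|\alpha_{ij}|\le C\lambda_B,\qquad\|(\alpha_{ij})_{i\in B,j\in S}\|_{\rm op}\le C.$$

*Given $\mathcal G$, the Kolmogorov distance between $T_j^B$ and $N(\theta_j^B,1)$ is at most $\zeta_n$. If $\beta_{0,j}=0$, then $|\theta_j^B|\le\zeta_n$. In all cases,*

$$|\theta_j^B|\ge(1-\zeta_n)\sqrt m\,|\beta_{0,j}|/(\phi_0\bar\Omega)^{1/2}-\zeta_n.$$

*(iii) On fold $\ell$, the columns indexed by $S$ satisfy $\|\widetilde X_S\|_{\rm op}\le C$. Also $|\|a^*\|_2^2-V|\le\zeta_n$, and $\|\widetilde X^Ta^*-e-w^*-x_0\|_\infty\le\lambda/2$ for some $x_0$ with $\|x_0\|_2\le\zeta_n$.*

*(iv) There is $\Delta_n=O_p(1)$ such that, for every $x\in\mathbb R^p$, some $a$ satisfies $\|a\|_2\le C\|x\|_2$ and $\|\widetilde X^Ta-x\|_\infty\le\Delta_n\lambda\|x\|_2$.*

**Lemma A.3.** *For $\gamma\in\{\gamma_-,\gamma_+\}$, the weights (8) satisfy the following on $\mathcal E_n$, uniformly in $j$ and $w$.*

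*(i) If $\beta_{0,j}=0$, then $\mathrm E_*(1-h_j)^2=o(1)$.*

*(ii) If $j\in S$, then $\mathrm E_*h_j^2=o(s^v)$ and $\sqrt n\,|\beta_{0,j}\mathrm E_*h_j|=o(s^{-d})$.*

*(iii) For conditionally fixed $w$, $\mathrm{Var}_*\big(\sqrt n\sum_{j\in S}w_j\beta_{0,j}h_j\big)=o(s^v)\|w_S\|_2^2$.*

We work on $\mathcal E_n$ and proceed in four steps.

*Step 1: The preliminary set.* By Lemma A.2(ii), (2) and Chebyshev's inequality, $\widehat{\mathcal M}$ misclassifies each control with conditional probability $O\{(\log s)^{-1/2}\}$. The vectors $w^*$ and $u^*$ are deterministic with bounded norms, and $w^*$ vanishes on $S\cup\{j_0\}$. Taking expectations of squared norms gives

$$\|w^*_{\widehat{\mathcal M}}\|_2+\|u^*_{S\setminus\widehat{\mathcal M}}\|_2=o_p(1). \tag{A.4}$$

*Step 2: Convergence of $a_1$.* Apply Lemma A.2(iv) to $x=-x_0-w^*\circ1_{\widehat{\mathcal M}}$, whose norm is $o_p(1)$, and call the result $a'$. The set $\mathcal W$ is closed under setting entries to zero. By Lemma A.2(iii) and (A.1), the pair $(a^*+a',\ w^*\circ1_{\widehat{\mathcal M}^c})$ is feasible for the program defining $a_1$ with probability tending to one. Therefore $\|a_1\|_2^2\le V+o_p(1)$.

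The vector $\hat w\circ1_{S^c}$ is feasible in (10). By (A.2)–(A.4),

$$a^{*T}a_1\ge u^{*T}(e+\hat w)-\lambda\|u^*\|_1\ge V-C_0\|u^*_{S\setminus\widehat{\mathcal M}}\|_2-\lambda\|u^*\|_1=V-o_p(1).$$

Expanding the square gives $\|a_1-a^*\|_2=o_p(1)$. Since $w_S^*=0$, it follows that

$$\|\hat w_S\|_2\le\|\widetilde X_S\|_{\rm op}\|a_1-a^*\|_2+\zeta_n+2\lambda\sqrt s=o_p(1). \tag{A.5}$$

*Step 3: The signed weights.* By construction, for either sign,

$$\|\hat w^\pm\|_2\le C_0,\qquad\|\hat w_S^\pm\|_1\le Cs^{d(\gamma_\pm)},\qquad\|\hat w_S^\pm\|_2^2\le Cs^{-v(\gamma_\pm)}. \tag{A.6}$$

For $\hat w^-$ this uses $\hat w\in\mathcal W$. For $\hat w^+$ it uses $|S|\le s$ and $\|\hat w^+\|_\infty\le s^{-\gamma_+}$.

Both vectors are fixed under $\mathrm E_*$. Lemma A.3 and (A.6) give

$$\mathrm E_*\|\hat w^\pm\circ h^\pm-\hat w^\pm\|_2^2\le o(1)+2\|\hat w_S\|_2^2.$$

By (A.5), $\|\check w-\hat w\|_2=o_p(1)$. Lemma A.2(iv) then shows that $a_2$ exists with probability tending to one and that $\|a_2\|_2=o_p(1)$. Hence

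$$\|\hat a-a^*\|_2=o_p(1). \tag{A.7}$$

Lemma A.3 and (A.6) also show that $\sqrt n\sum_{j\in S}\hat w_j^\pm h_j^\pm\beta_{0,j}$ has conditional mean and variance $o(1)$. Since $\check w_{j_0}=0$, we obtain $\sqrt n\,\check w^T\beta_0=o_p(1)$.

*Step 4: Linear expansion.* We have $\|\widetilde X^T\hat a-e-\check w\|_\infty\le2\lambda$. Lemma A.2(i) gives

$$\sqrt N(\hat\beta^{(\ell)}-\beta_{0,j_0})=\sqrt N\,\check w^T\beta_0+\hat a^T\tilde\varepsilon+o_p(1)=\hat a^T\tilde\varepsilon+o_p(1).$$

The vector $\hat a$ does not use the responses of fold $\ell$. By (A.7) and the conditional Chebyshev inequality, we may replace it by $a^*$. Moreover,

$$a^{*T}\tilde\varepsilon=N^{-1/2}\sum_{i\in\text{fold }\ell}u^{*T}X_i\varepsilon_i.$$

Averaging over the $K$ folds proves the expansion. Relation (A.7), Lemma A.2(iii) and (A6) give $\hat\sigma^2=\phi_0V+o_p(1)$. The summands have variance $\phi_0V$, which is bounded away from zero, and bounded third moments. Lyapunov's and Slutsky's theorems complete the proof. $\square$

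### A.3 Proofs of Theorems 3.2–3.5

The objective in (10) equals $\sigma_{\mathcal M}^{-2}$ at $w^{\mathcal M}$, and its gradient there is $2u^{\mathcal M}$. Hence $w^S$ is its unique minimizer subject only to $w_{S\cup\{j_0\}}=0$. This gives $V\ge\sigma_S^{-2}$, with equality and $u^*=u^S$ whenever $w^S\in\mathcal W$. The choice $w=0$ gives $V\le(\Sigma^{-1})_{j_0,j_0}$.

As in (A.1), $\|w^{\mathcal M}\|_2\le C_0$. If no $|w_j^{\mathcal M}|$ lies in $(s^{-\gamma_+},s^{-\gamma_-})$, then

$$\sum_j(|w_j^{\mathcal M}|-s^{-\gamma_+})_+\le s^{\gamma_-}\|w^{\mathcal M}\|_2^2\le C_0^2s^{\gamma_-}.$$

Thus $w^{\mathcal M}\in\mathcal W$, which proves Theorem 3.2. For $\gamma_\pm=1/2$ the open interval is empty, and Theorem 3.3 follows.

In model (3), $w_j^{\mathcal M}=\omega_j/\sigma_{\mathcal M}^2$ for controls outside $\mathcal M$, and $1\le\sigma_{\mathcal M}^2\le C$. For large $n$, Theorem 3.2 therefore applies to $\mathcal M=S\cup W(\gamma_-',\gamma_+')$. This proves Theorem 3.4.

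For Theorem 3.5, use $w_j=-s^{-1}\mathrm{sign}(u_j^*)$ in (A.2) to recover (A.3). The misclassification probability in Step 1 becomes $O\{(\log r)^{-1/2}\}$. Lemma A.3 holds with $r$ in place of $s$, because its proof uses the size of $S$ only through Lemma A.2 and $|S|\lambda_B\to0$. Finally, $\|\hat w_S^\pm\|_1\le\sqrt r+1$ and $\|\hat w^\pm\|_2\le C_0$, which is (A.6) with $r$ in place of $s$. The rest of Section A.2 is unchanged. The claims about $V$ follow from the first paragraph above. $\square$

### A.4 Proof of Proposition 2.1

We use the Segal–Bargmann isometry (Bargmann, 1961). If $\|g\|_{(0)}<\infty$, then $G(z)=\int g(x)\varphi(x-z)dx$ is entire, and for real $\theta$,

$$\|g\|_{(\theta)}^2=\sum_{i\ge0}\frac{G^{(i)}(\theta)^2}{i!}=\frac1\pi\int_{\mathbb C}|G(\theta+z)|^2\exp(-|z|^2)\,d^2z. \tag{A.8}$$

Every entire function that is real on $\mathbb R$ and makes the right side finite at $\theta=0$ arises in this way. The case $\theta\ne0$, where both sides may be infinite, follows by translation and uniqueness of Laplace transforms. The Cauchy–Schwarz inequality gives

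$$|G(z)|\le\|g\|_{(\theta)}\exp(|z-\theta|^2/2). \tag{A.9}$$

The constraints in (4) say that $G$ is odd and $G'(0)=1$.

*Scaling.* For $\gamma\le1/2$, we have $R_t(c,\gamma)=R_{t^{2\gamma}}(c/(2\gamma),1/2)$. For $1/2\le\gamma<\gamma'$ and $\rho=(1-\gamma')/(1-\gamma)$, we have $R_t(\rho c,\gamma')\le R_{t^\rho}(c,\gamma)$. These relations prove the first two assertions and show that $\Lambda\le2c_*d$.

*Upper bound.* Let $c>1/2$, $\rho=1/(2c)<1$ and $a^2=c\log t$. Take

$$G(z)=\sin z\ \frac{\cosh(\rho a\sqrt{a^2-z^2})}{\cosh(\rho a^2)}.$$

This function is entire and odd, with $G'(0)=1$. With $y=\mathrm{Im}\,z$, we have $|\mathrm{Re}\sqrt{a^2-z^2}|\le\sqrt{a^2+y^2}\le a+y^2/(2a)$. Hence $|G(z)|\le2\exp(|y|+\rho y^2/2)$, and (A.8) is bounded uniformly in $a$ and $\theta$. For real $|\theta|\ge a$, we have $|G(\theta)|\le2\exp(-\rho a^2)=2t^{-1/2}$. Thus $R_t(c,1/2)$ is bounded, and $c_*\le1/2$.

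*Lower bounds.* Suppose that $R_t(c,\gamma)$ is bounded along a sequence $t\to\infty$, and put $a^2=c\log t$. For a near-minimizer, the entire function $F(z)=G(z)/z$ has $F(0)=1$ and $|F|\le Ct^{-d}$ on the real rays $|\theta|\ge a$. We use the two-constants theorem (Ransford, 1995): for a bounded holomorphic function, $\log|F(0)|$ is at most the average of its boundary bounds with respect to harmonic measure at zero.

First take the disc $|z|<\sqrt3a$ with the two rays removed. Squaring and rescaling maps it to the unit disc slit along $[1/3,1)$. A slit $[x,1)$ has harmonic measure $\frac2\pi\arcsin\frac{1-x}{1+x}$ at zero, which here equals $1/3$. On the circle, (A.9) gives $|F|\le C\exp(3a^2/2)$. Hence

$$0\le C+\tfrac23\cdot\tfrac32c\log t-\tfrac13d\log t,$$

so $c\ge d/3$.

Now let $\gamma=1/2$, and take the strip $|\mathrm{Im}\,z|<3a/2$ with the rays removed. Every real number is within $a/2$ of $\{0\}\cup\{|\theta|\ge a\}$. By (A.9), $F$ is bounded on the strip and $|F|\le C\exp(5a^2/4)$ on its edges.

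Put $q=\exp(2\pi/3)$ and $w=\exp\{2\pi z/(3a)\}$. The map $z\mapsto\{(w-q^{-1})/(q-w)\}^{1/2}$ takes this domain to the right half-plane. It sends $0$ to $q^{-1/2}$ and the edges to $\pm\mathrm i(q^{-1},1)$. The edges thus have harmonic measure

$$\frac2\pi\big(\arctan q^{1/2}-\arctan q^{-1/2}\big)=\frac2\pi\arctan\sinh(\pi/3)<\frac47,$$

since $\sinh(\pi/3)<1.25<\tan(2\pi/7)$. Therefore $0\le C+\frac47\cdot\frac54c\log t-\frac37\cdot\frac12\log t$, and $c\ge3/10$. $\square$

### A.5 Proof of Lemma 2.1

Choose $c_2\in(\Lambda(\gamma),c_1)$, and put $\rho=(c_2/c_1)^{1/4}$ and $a^2=c_2\log t$. For arbitrarily large $t$, (4) supplies an admissible $g$ with

$$\|g\|_{(0)}\le C,\qquad\|g\|_{(\theta)}\le Ct^{v/2},\qquad|\mathrm E_\theta g|\le Ct^{-d}\qquad(|\theta|\ge a). \tag{A.10}$$

Constants in this proof do not depend on $t$. We modify $g$ in four steps.

*Step 1.* Let $F(z)=G(z)/z$, so that $F(0)=1$. Outside the unit disc, $|F|\le|G|$. Inside it, $|F|\le C$ by (A.9) and the maximum principle. By (A.8), the function with transform $F$ also satisfies (A.10).

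*Step 2.* The sequences $(x^i)_{i\ge0}$, for $x\in(\rho,1)$, span a dense subspace of the null sequences under the supremum norm. Indeed, a summable sequence annihilating all of them has a power series that vanishes on an interval. For any $\eta'>0$ we can thus choose finitely many real $\alpha_l$ and $x_l\in(\rho,1)$ with

$$\sup_{i\ge0}\Big|\sum_l\alpha_lx_l^i-1\{i=0\}\Big|\le\eta'.$$

Let $f_1$ have transform $\sum_l\alpha_lF(x_lz)$. The series in (A.8) gives $\|f_1-1\|_{(0)}\le C\eta'$, which we make at most $\eta/4$. The same series shows that the norm of $F(x_l\,\cdot)$ at $\theta$ is at most that of $F$ at $x_l\theta$. Hence $f_1$ satisfies (A.10) for $|\theta|\ge a/\rho$, with a constant $C_\eta$.

*Step 3.* Let $\bar\rho=(1-\rho^2)^{1/2}$, and let $Z\sim N(0,1)$ be independent of $U$. The variables $U_1=\rho U+\bar\rho Z$ and $U_2=\bar\rho U-\rho Z$ are independent, with unit variances and means $\rho\theta$ and $\bar\rho\theta$. Define

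$$f_2(U)=\mathrm E\big[f_1(U_1)1\{|U_2|\le\bar\rho a/2\}\mid U\big],\qquad\varrho=\min(1/2,\ \bar\rho^2c_2/16).$$

At $\theta=0$, the probability of the event in the indicator tends to one. For $|\theta|\ge a/\rho^2=\sqrt{c_1\log t}$, it is at most $\exp(-\bar\rho^2a^2/8)\le t^{-2\varrho}$. For these $\theta$, independence and Jensen's inequality give

$$\|f_2\|_{(\theta)}\le C_\eta t^{v/2-\varrho},\qquad|\mathrm E_\theta f_2|\le C_\eta t^{-d-2\varrho}.$$

Fix $t$ so large that $f_2$ satisfies all three required bounds with $\eta/2$ in place of $\eta$.

*Step 4.* Let $\chi_M(x)=(1-|x|/M)_+$. Multiplying by $\chi_M$ does not increase any of the norms, and $\|f_2\chi_M-f_2\|_{(0)}\to0$ as $M\to\infty$. Also

$$|\mathrm E_\theta(f_2\chi_M)-\chi_M(\theta)\mathrm E_\theta f_2|\le\|f_2\|_{(\theta)}/M.$$

For large $M$, the function $f_2\chi_M$ therefore satisfies the bounds with $3\eta/4$. It belongs to $L^2(dx)$, whose norm dominates every $\|\cdot\|_{(\theta)}$. A sufficiently close smooth, compactly supported approximation in $L^2(dx)$ is the required $H$. $\square$

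### A.6 Proof of Lemma A.1

We have $1\le R<\infty$, by the Cauchy–Schwarz inequality and because some bounded functions are admissible. Let $Q_\theta(g)$ be the expression in braces in (4), with $t=s$. It is convex and lower semicontinuous on $L^2(\varphi)$.

The sets of admissible $g$ with $Q_\theta(g)\le R/2$ are weakly compact and have empty intersection. Hence there is a finite symmetric set $\Theta$ of permitted values such that $\max_{\theta\in\Theta}Q_\theta(g)>R/2$ for all admissible $g$.

The separating hyperplane theorem in $\mathbb R^\Theta$ gives a probability measure on $\Theta$ under which the average of $Q_\theta(g)$ is at least $R/2$, for every admissible $g$ making all these terms finite. Symmetrize this measure and average it with the uniform measure on $\Theta$. Call the result $\pi$, and put $f=\varphi+s^{-v}\pi*\varphi$. By homogeneity, every odd $g\in L^2(f)$ satisfies

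$$Q(g):=\int g^2f\,dx+s^{2d}\int(\mathrm E_\theta g)^2\,\pi(d\theta)\ \ge\ \frac R4\,[\mathrm E_0\{Ug(U)\}]^2.$$

The form $Q$ defines a Hilbert norm on these functions. Let $g_*$ be the Riesz representer of $g\mapsto\mathrm E_0\{Ug(U)\}$, so that $Q(g_*)\le4/R$. Put $\nu(d\theta)=-s^{2d}(\mathrm E_\theta g_*)\,\pi(d\theta)$. This measure is odd, so it has total mass zero. The Cauchy–Schwarz inequality gives $\|\nu\|\le s^dQ(g_*)^{1/2}$.

The Riesz identity says that the odd function $x\varphi+\nu*\varphi-g_*f$ integrates to zero against every odd $g\in L^2(f)$. It therefore vanishes almost everywhere. The integral in the lemma equals $\int g_*^2f\le4/R$. $\square$

### A.7 Proof of Lemma A.2

Put $\delta=\beta_0-\widetilde\beta$ and condition on fold $\ell+1$. For the other observations, (A3) and (A6) give

$$\max_i|X_i^T\delta|=o_p(1),\qquad\sum_i(X_i^T\delta)^4=O_p(n\|\delta\|_2^4)=o_p(1).$$

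By (A4) and (A5), the $\tilde\varepsilon_i$ have bounded conditional third moments and conditional variances $\phi_0+o_p(1)$, uniformly in $i$. Taylor's theorem gives

$$\tilde y_B=\tilde\varepsilon_B+\sqrt m\,\widetilde X_B\delta+R_B,\qquad\max_B\|R_B\|_2=o_p(1).$$

The expression in (i) equals $\sqrt m(\widetilde X_B^Ta-x)^T\delta+a^TR_B$. Its first term is at most $2C_0\sqrt L\|\delta\|_1=o_p(1)$ in absolute value. This proves (i).

Define $q(x)=b''(x^T\widetilde\beta)$ if $|x^T\delta|\le1$, and $q(x)=b''(x^T\beta_0)$ otherwise. With probability tending to one, the rows of $\sqrt m\widetilde X_B$ equal $q(X_i)^{1/2}X_i^T$. The latter are conditionally independent and uniformly sub-Gaussian. Their second moment matrix $\widetilde\Sigma$ satisfies $\|\widetilde\Sigma-\Sigma\|_{\rm op}\le C\|\delta\|_2$, by (A3) and (A4).

Since $m\ge n/(C\log n)$, we have $L=o(m)$. For conditionally fixed $x,x'$, Bernstein's inequality and the sub-Gaussian tail bound give

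$$|x^T(\widetilde X_B^T\widetilde X_B-\widetilde\Sigma)x'|\le C_1\|x\|_2\|x'\|_2\sqrt{L/m},\qquad\|\widetilde X_Bx\|_\infty\le C_1\|x\|_2\sqrt{L/m},$$

with failure probability $O\{\exp(-4L)\}$ for the modified rows. Here $C_1$ depends only on (A3) and (A4). Take a union bound over the $O(\log n)$ blocks and over $x,x'$ among $u^*$ and the columns of $I$ and $\widetilde\Sigma^{-1}$.

For large $C_0$, this proves (iii) with $x_0=(\widetilde\Sigma-\Sigma)u^*$, since $\|\widetilde X_S\|_{\rm op}^2\le\|\widetilde\Sigma\|_{\rm op}+s\lambda$. It also shows that $A=\widetilde X_B\widetilde\Sigma^{-1}$ and $E=A^TA-\widetilde\Sigma^{-1}$ are feasible in (7). The minimizer therefore has $\max_j\|A_j\|_2^2\le\bar\Omega+o_p(1)$.

The columns of $\widetilde X_B$ have bounded norms, so the first constraint in (7) gives $\|A_j\|_2\ge1/C$. The semidefinite constraint gives $\|A_S\|_{\rm op}^2\le C_0+s\lambda_B$, where $s\lambda_B\le CsL/\sqrt n\to0$.

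Set $\alpha_{ij}=A_{ij}/(\hat\phi^{1/2}\|A_j\|_2)$. Part (i), with $a=A_j$ and $x$ the $j$th unit vector, yields

$$\theta_j^B=\frac{\sqrt m\,\beta_{0,j}}{\hat\phi^{1/2}\|A_j\|_2}+o_p(1),$$

uniformly in $j$ and $B$. The conditional variance of $T_j^B$ is uniformly $1+o_p(1)$, and $\sum_i|\alpha_{ij}|^3\le C\lambda_B$. The Berry–Esseen theorem completes (ii). All these remainders are $\mathcal G$-measurable, so a deterministic $\zeta_n\to0$ bounds them on suitable events $\mathcal E_n\in\mathcal G$.

For (iv) we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $M$ has $N$ independent isotropic rows with bounded sub-Gaussian norms, and $g$ is a standard normal vector, then for every set $T$,

$$\mathrm E\sup_{x\in T}\big|\|Mx\|_2-\sqrt N\|x\|_2\big|\le C\,\mathrm E\sup_{x\in T}|g^Tx|.$$

Apply this to the rows $q(X_i)^{1/2}X_i^T\widetilde\Sigma^{-1/2}$, with $T$ the image of the unit $\ell_1$ ball under $\widetilde\Sigma^{1/2}$. The right side is $O(\sqrt L)$. By (A2) and homogeneity, some $\Delta_n=O_p(1)$ satisfies

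$$\|u\|_2\le C\|\widetilde Xu\|_2+\Delta_n\lambda\|u\|_1\qquad\text{for all }u.$$

The left side is the support function of the Euclidean unit ball. The right side is the support function of the compact convex set $\{\widetilde X^Ta+x':\|a\|_2\le C,\ \|x'\|_\infty\le\Delta_n\lambda\}$. That set therefore contains the ball, which proves (iv). $\square$

### A.8 Proof of Lemma A.3

Write $\|\cdot\|_*$ for the $L^2$ norm under $\mathrm E_*$, and put $x_l=H(T_j^{B_l})$. These variables are conditionally independent across $l$. Constants may depend on the fixed $H$, $t$ and $\eta$. We have $k\to\infty$, $s\le t^k\le ts$, $n/m\le Ck$ and $(2\eta)^\varrho=1/8$.

For $j\in S$, Lemma A.2(ii), (2) and (6) give

$$(\theta_j^{B_l})^2\ge\{1-o(1)\}\,c(1-3/K)\log t>c_1\log t.$$

The functions $H$, $H^2$ and $(1-H)^2$ have bounded variation. The Kolmogorov bound therefore transfers Lemma 2.1 to the $x_l$. For large $n$, we get $\|1-x_l\|_*\le2\eta$ if $\beta_{0,j}=0$. For $j\in S$, we get

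$$\|x_l\|_*\le2\eta t^{v/2},\qquad|\mathrm E_*x_l|\le2\eta t^{-d-\varrho},\qquad\sqrt m\,|\beta_{0,j}|\,\|x_l\|_*\le C. \tag{A.11}$$

The last bound uses $\sqrt m|\beta_{0,j}|\le C(1+|\theta_j^{B_l}|)$, the compact support of $H$ and Chebyshev's inequality.

*Proof of (i).* Summing the products in (8) over all subsets $D$ gives one. Thus $1-h_j$ is the sum over $|D|>\varrho k$. There are at most $2^k$ terms, each of norm at most $2^k(2\eta)^{\varrho k}$. Hence $\|1-h_j\|_*\le2^{-k}$.

*Proof of (ii).* Each term of (8) has at least $(1-\varrho)k\ge\varrho k$ factors $x_l$. The other factors satisfy $\|1-x_l\|_*\le2t^{v/2}$ and $|\mathrm E_*(1-x_l)|\le2$. The same count gives $\|h_j\|_*\le C2^{-k}s^{v/2}$.

For the mean, apply the last bound of (A.11) to one factor $x_l$ and the middle bound to the others. Since $(d+\varrho)(1-\varrho)\ge d$,

$$\sqrt m\,|\beta_{0,j}\mathrm E_*h_j|\le C4^k(2\eta t^{-d-\varrho})^{(1-\varrho)k-1}\le C2^{-k}s^{-d}.$$

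Multiplying by $\sqrt{n/m}\le C\sqrt k$ proves (ii).

*Proof of (iii).* The weight $h_j$ is affine in $x_l$, with slope

$$\Psi_{lj}=\sum_{D\not\ni l,\ |D|=\lfloor\varrho k\rfloor}\ \prod_{l'\in D}(1-x_{l'})\prod_{l'\notin D\cup\{l\}}x_{l'}.$$

Using the last bound of (A.11) on one factor, as above, gives $\sqrt m|\beta_{0,j}|\|\Psi_{lj}\|_*\le C2^{-k}s^{v/2}$.

Fix $l$, and put $g_j=\sqrt n\,w_j\beta_{0,j}\Psi_{lj}$ for $j\in S$. The vector $g$ does not depend on the responses in $B_l$, and

$$\mathrm E_*\|g\|_2^2\le Ck4^{-k}s^v\|w_S\|_2^2. \tag{A.12}$$

Let $F=\sqrt n\sum_{j\in S}w_j\beta_{0,j}h_j$, and let $F_i$ be its value when $\tilde\varepsilon_i$ is set to zero. The Efron–Stein inequality gives $\mathrm{Var}_*F\le\sum_i\mathrm E_*(F-F_i)^2$.

For $i\in B_l$, write $T_j=T_j^{B_l}$ and $T_j^{(i)}=T_j-\alpha_{ij}\tilde\varepsilon_i$. Since $H'$ and $H''$ are bounded,

$$F-F_i=\sum_{j\in S}g_j\Big\{H'(T_j^{(i)})\alpha_{ij}\tilde\varepsilon_i+O\big(|\alpha_{ij}\tilde\varepsilon_i|^{3/2}\big)\Big\}.$$

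In the linear term, $\tilde\varepsilon_i$ is independent of its coefficient, so its second moment factors out. We then replace $H'(T_j^{(i)})$ by $H'(T_j)$, with error $O(|\alpha_{ij}\tilde\varepsilon_i|)$. The Cauchy–Schwarz inequality and the third moment bound give

$$\mathrm E_*(F-F_i)^2\le C\,\mathrm E_*\Big\{\sum_{j\in S}\alpha_{ij}g_jH'(T_j)\Big\}^2+C\,\mathrm E_*\|g\|_2^2\sum_{j\in S}\big(|\alpha_{ij}|^3+\alpha_{ij}^4\big).$$

By Lemma A.2(ii), the sum over $i\in B_l$ is at most $C(1+|S|\lambda_{B_l})\mathrm E_*\|g\|_2^2$. Summing over the $k$ blocks and using (A.12),

$$\mathrm{Var}_*F\le Ck^24^{-k}s^v\|w_S\|_2^2=o(s^v)\|w_S\|_2^2.\qquad\square$$
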